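# The Capacitated Swapping Problem with Drops on a Line and on a Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vehicle of capacity $k$ must rearrange $n$ objects among $N$ vertices of a track, on a shortest tour from a given depot. Objects of the same type are interchangeable, and every object may be dropped at intermediate vertices. For a circular track, to our knowledge, no polynomial algorithm was known even for $k=2$ and one unit of each type. We solve the circular case exactly in $(n+N)^{O(k+q)}$ steps, where $q$ is the number of types with more than one unit. In particular, the preemptive dial-a-ride problem on a circle is polynomial for every fixed capacity. Neither parameter can be left unrestricted unless P = NP. The circular case is strongly NP-hard when $q=0$ and $k$ is part of the input. It is also strongly NP-hard for every fixed $k\ge2$ when $q$ is unrestricted, even with at most two units of each type. On a line the problem is polynomial for arbitrary $k$ and $q$.

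## 1. Introduction

A linear or circular track has $N$ vertices, one of which is the depot. Each edge has a positive length, the same in both directions. We are given a list of $n$ objects and a list of $n$ requirements, each with a location and a type. Every type has as many objects as requirements. A vehicle that holds at most $k$ objects must leave the depot, bring an object of the right type to every requirement, and return. It may drop any number of objects at any vertex and collect them later. We seek a tour of minimum length.

A vertex may hold several objects and requirements, which amounts to placing several workstations at one point. A type with more than one unit is called *repeated*, and $q$ denotes the number of repeated types. When $q=0$ every object has a known destination, and the problem is the preemptive dial-a-ride problem.

Anily and Hassin (1992) introduced the swapping problem for $k=1$. Anily, Gendreau, and Laporte (1999) proposed a quadratic algorithm for the line, with any number of units of each type and with both drop and no-drop types. They later showed that the case with drops is NP-hard on trees (Anily, Gendreau, and Laporte (2011)). For $k=1$ and $q=0$, Atallah and Kosaraju (1988) solved both the line and the circle, which model the two motions of a robot arm. Frederickson (1993) improved their no-drop algorithm for the circle, and Chen, Shi, and Xu (2024) extended it to every fixed topology. At the other extreme, the line and the circle are polynomial when the capacity is unlimited (Anily and Pfeffer (2013), Fanelli and Greco (2015)).

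Much less is known between these extremes. Guan (1998) showed that for $k=2$ the problem is NP-hard on a line if drops are forbidden, and on a tree if they are allowed. For this reason we allow drops throughout. The closest work to ours is that of Guan and Zhu (1998), who solve the line with drops, for $q=0$ and any $k$, in $O(nN+N^2)$ time. As Fanelli and Greco (2015) explain, that algorithm applies to a circle only when the direction of every object is given in advance. They point out that no polynomial algorithm had been found for a circle with limited capacity. The difficulty is that objects share the vehicle, so it can pay to send an object the long way around in a seat that would otherwise be empty.

In this paper we solve the circular case in $(n+N)^{O(k+q)}$ steps, and the linear case in polynomial time for arbitrary $k$ and $q$ (Theorem 4.2). We also prove that the circular case is strongly NP-hard if $k$ is part of the input and $q=0$ (Theorem 5.1), or if $k\ge2$ is fixed and $q$ is unrestricted (Theorem 5.2). Thus repeated types do not affect tractability on a line, but two units per type and two seats already make the circle hard. The circle with $k=1$ and unrestricted $q$ is not treated here. The exponents in our bounds are large, and we have not tried to reduce them.

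Section 2 determines when a given tour can move the objects along given routes. Section 3 shows that, in some optimal solution, all but $O(k)$ of the directions follow a simple rule. Section 4 gives the algorithm, and section 5 the hardness proofs.

## 2. Notations and preliminaries

The vertices are $0,\dots,N-1$ in clockwise order, with $N\ge3$, and the depot is $0$. A line is treated as a circle with one forbidden edge. Each edge gives two opposite *arcs*. The clockwise arcs form the *lane* $+$, and the others form the lane $-$. A *tour* is a closed walk from the depot. Its moves take place at times $1,2,\dots$.

**Definition 2.1.** A *segment* is a nonempty sequence of consecutive arcs of one lane. We write $[e,f]$ for a segment with first arc $e$ and last arc $f$. A *routing* matches the objects to requirements of the same type and gives each object a simple path, its *route*, to its destination. For a segment $Q$, let $\rho(Q)$ be the number of routes that contain $Q$, and let
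$$D(Q)=\lceil \rho(Q)/k\rceil .$$

Extending $Q$ cannot increase $D(Q)$, and $D(Q)=0$ if $Q$ has $N$ or more arcs. A tour *serves* a routing if the vehicle can follow the tour and move every object exactly along its route. An object that returns to a vertex could have been left there, so every feasible tour serves some routing.

**Definition 2.2.** An *occurrence* of $Q$ in a walk is a subsequence of its moves, not necessarily consecutive, that equals $Q$. We denote by $\nu(Q)$ the largest number of pairwise disjoint occurrences.

The next proof uses the farthest-first loading rule of Karp's elevator algorithm (see Knuth (1973), section 5.4.8).

**Lemma 2.3.** *A tour serves a routing if and only if $D(Q)\le\nu(Q)$ for every segment $Q$.*

*Proof.* Suppose that the tour serves the routing and $\rho(Q)>0$. By Menger's theorem, some $\nu(Q)$ moves meet all occurrences of $Q$. Every object whose route contains $Q$ is on board during one of these moves. Hence $\rho(Q)\le k\nu(Q)$.

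For the converse, load at each move as many as possible of the objects waiting for that arc, preferring those with more arcs left to travel. Suppose that some object never crosses an arc $f_0$ of its route. Let $f_i$ be the arc $i$ places before $f_0$ in its lane. An *$i$-object* is one whose route contains $[f_i,f_0]$. Such objects have priority on $f_i$.

Put $T_0=\infty$. Let $T_{i+1}$ be the last time before $T_i$ at which $f_i$ is crossed with fewer than $k$ $i$-objects, or $0$ if there is no such time. Let $\gamma_i$ count the crossings of $f_i$ strictly between $T_{i+1}$ and $T_i$. Let $U_i$ count the $i$-objects that have not crossed $f_i$ before $T_i$, so that $U_0>0$.

If $T_{i+1}>0$, the move at that time leaves no $i$-object waiting for $f_i$. Therefore $U_{i+1}=U_i+k\gamma_i>0$. Routes have fewer than $N$ arcs, so we reach an index $s$ with $T_{s+1}=0$, and
$$\rho([f_s,f_0])=U_0+k(\gamma_0+\dots+\gamma_s).$$
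Consider an occurrence of $[f_s,f_0]$ at times $t_s<\dots<t_0$, and take the least $i$ with $t_i>T_{i+1}$. Then $t_i<T_i$, so the occurrence uses one of the counted crossings. Thus $\nu([f_s,f_0])\le\sum\gamma_i<D([f_s,f_0])$. ∎

We next remove the repeated types. Unroll the circle onto the integers. For a type with $\kappa$ units, list the copies of its objects and requirements as nondecreasing sequences $(s_j)$ and $(d_j)$, $j\in\mathbb Z$, with the indices $0,\dots,\kappa-1$ located in $[0,N)$. The *shift* $c$ sends the object at $s_j$ straight to $d_{j+c}$, for every $j$. Only shifts with $-\kappa\le c<2\kappa$ can give simple paths. Order-preserving matchings are classical for minimizing total distance (Karp and Li (1975)). We need a stronger property.

**Lemma 2.4.** *In any routing, the routes of one type can be replaced by those of a shift without increasing any $\rho(Q)$.*

*Proof.* The given routes lift to a periodic bijection $\pi$ of $\mathbb Z$, which sends $s_j$ to $d_{\pi(j)}$. Put
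$$F^+(\alpha,\beta)=|\{j\le\alpha:\pi(j)>\beta\}|,\qquad F^-(\alpha,\beta)=|\{j>\alpha:\pi(j)\le\beta\}|.$$
The contribution of the type to $\rho(Q)$ is $F^+(\alpha,\beta)$ or $F^-(\alpha,\beta)$, according to the lane, where $\alpha,\beta$ depend on $Q$ but not on $\pi$.

The difference $F^+-F^-$ rises by one with $\alpha$ and falls by one with $\beta$. It therefore equals $c+\alpha-\beta$ for an integer $c$, and $F^\pm\ge\max\{0,\pm(c+\alpha-\beta)\}$. The shift $c$ attains all these bounds. In particular, none of its routes contains a segment of $N$ arcs. ∎

By Lemmas 2.3 and 2.4, it suffices to try at most $(3n)^q$ matchings on a circle. On a line it suffices to match each type from left to right. In section 3 we therefore assume that every object has a given destination, different from its origin. A routing is then a choice of lane for each object.

## 3. Structural properties of an optimal solution

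We first describe how often a tour that serves a given routing can cross each arc. Having enough seats on every arc is not sufficient, because the vehicle cannot carry objects that it has not yet reached. We need an exact description in a form that survives changes to the routing.

**Definition 3.1.** A *profile* consists of integers $h_+,h_-\ge0$ and an integer function $z$ on the edges with minimum $0$. For an arc $e$ put $x(e)=h+z(e)$. Here and below, $h$ stands for $h_+$ or $h_-$, according to the lane in question. Edges and arcs with $z=0$ are *low*. Deleting the low edges leaves paths, possibly single vertices, called *blocks*. The block that contains the depot is $A$.

The net number of clockwise crossings by a tour is the same on all edges. Hence every tour has a unique profile in which $x(e)$ is the number of crossings of $e$. The profile determines the length of the tour.

**Definition 3.2.** A *sweep* $\sigma$ is a path inside a block, directed along a specified lane. It may have no arcs. Let $a(\sigma)$ and $b(\sigma)$ be the arcs of that lane just before and just after $\sigma$. Let $\hat\sigma$ be the segment formed by $a(\sigma)$, $\sigma$, and $b(\sigma)$.

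A *spiral* is a walk from the depot that consists of sweeps $\sigma_1,\dots,\sigma_t$ in alternating lanes. Writing $a_j=a(\sigma_j)$ and $b_j=b(\sigma_j)$, we require that:

- $\sigma_1$ has at least one arc, unless $t=1$;
- for $j\ge2$, $\sigma_j$ covers all edges of $\sigma_{j-1}$ and at least one more;
- $b_j$ is low if and only if $j=t$.

Thus a spiral swings around the depot until it reaches an end of $A$. An arc of $\sigma_j$ is *old* if its edge lies on $\sigma_{j-1}$, and *new* otherwise. An arc of $A$ is *outbound* if it points away from the depot, and *inbound* otherwise. New arcs are outbound. The old outbound arcs of $\sigma_j$ are the outbound arcs of $\sigma_{j-2}$. For an arc $e$, let
$$y_j(e)=z(e)-|\{i\le j: e\in\sigma_i\}|.$$

Two further sweeps are associated with a spiral. The sweep $\sigma'$ starts at the end of $\sigma_t$ and runs back through all of $A$. The sweep $\sigma''$ starts at the end of $\sigma'$, in the lane of $\sigma_t$, and stops before the first arc with $y_t=0$.

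The *candidates* are $\sigma_t,\sigma',\sigma''$ and the full traversals of the other blocks, in either lane. A candidate $\sigma$ is *open* if $D(\hat\sigma)\le h-1$. Open candidates are the places where full laps of the circle can be attached.

**Definition 3.3.** A spiral is a *certificate* for a routing and a profile if the following hold.

- **(C0)** $D(e)\le x(e)$ for every arc $e$.
- **(C1)** $y_j(e)\ge z(b_j)$ for all $j<t$ and $e\in\sigma_j$.
- **(C2)** $D([a_j,e])\le h+y_j(e)$ for all $j\le t$ and $e\in\sigma_j$.
- **(C3)** If $h_+=h_-=0$, then $z$ vanishes outside $A$. Otherwise every lane with $h\ge1$ has an open candidate, and at least one of $\sigma_t,\sigma',\sigma''$ is open.

Let $e$ be an old arc of $\sigma_j$. The first $j-1$ sweeps use its reverse once more than $e$ if $e$ is inbound, and equally often otherwise. Since $a_j$ is the reverse of $b_{j-1}$, condition (C1) gives
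$$y_{j-1}(e)\ge z(a_j)\ge1,\quad\text{and } y_{j-1}(e)>z(a_j)\text{ if } e \text{ is inbound.}\tag{3.1}$$
It follows that $y_t\ge0$ everywhere. Also $y_t\ge1$ on $\sigma'$, by (C1).

**Theorem 3.4.** *A routing is served by a tour with a given profile if and only if there is a certificate for them.*

*Proof of sufficiency.* Let $y$ be a nonnegative integer function on the arcs of a block. Its *sweeps of level* $\lambda$, for $\lambda=1,2,\dots$, are the maximal nonempty sweeps on which $y\ge\lambda$. Together they use each arc $e$ exactly $y(e)$ times.

In $A$, follow the spiral and then $\sigma'$. Unless $A$ is a single vertex, $\sigma'$ is a sweep of level 1 of $y_t$. By flow conservation, the other level sweeps of $y_t$ can be joined end to end into a walk from the end of $\sigma'$ to the depot and some closed walks. Append the first walk and splice the closed walks into $\sigma'$. The result is a tour $W_A$.

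In every other block $B$, the level sweeps of $z$ come in opposite pairs. Splice them into one closed walk $W_B$.

We claim that a segment $Q$ inside a block has at least $m=D(Q)-h$ disjoint occurrences in the walk of that block. For $B\ne A$ this follows from (C0).

For $A$, let $\sigma_j$ be the last sweep of the spiral that lies in the lane of $Q$ and starts strictly beyond the first vertex of $Q$. Put $j=0$ if there is none. If $e\in Q$ lies on $\sigma_j$, then $Q$ contains $[a_j,e]$, so $y_j(e)\ge m$ by (C2). For the other arcs of $Q$ we have $y_j(e)=z(e)\ge m$ by (C0).

Each later sweep of the spiral in this lane covers an initial part of $Q$. For $i=1,\dots,m$, take the $i$th longest of these parts, or the empty part if there are fewer than $i$. On the rest of $Q$ we have $y_t\ge m-i+1$. A sweep of level $m-i+1$, which comes after the spiral, therefore completes this part to an occurrence of $Q$. These occurrences are disjoint, which proves the claim.

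If $h_+=h_-=0$, then $W_A$ serves the routing by Lemma 2.3. Otherwise choose an open candidate $\sigma$ in each lane with $h\ge1$, at least one of them in $A$. Splice in $h$ consecutive laps of that lane, just after $\sigma$ if $\sigma$ is $\sigma_t$, and just before $\sigma$ otherwise. Do this first for a candidate in $A$, then splice all the walks $W_B$ into these laps, and then treat the other lane. Splicing destroys no occurrence, and the final tour has the given profile.

It remains to check $\nu(Q)\ge D(Q)$ for a segment $Q$ with fewer than $N$ arcs. If $Q$ contains a low arc, then $D(Q)\le h$. Otherwise the claim applies. So we are done if $h=0$, or if the laps contain $h$ disjoint occurrences of $Q$. The laps do contain them unless their starting vertex is interior to $Q$.

In that case $Q$ contains the low arc $b_t$ or $a(\sigma)$ at that vertex, so $D(Q)\le h$. The laps give $h-1$ occurrences. If $Q$ contains $\hat\sigma$, this is enough because $\sigma$ is open. If not, the part of $Q$ on the side of $\sigma$ lies within $\sigma$. Then $\sigma$ and the adjacent lap give one more occurrence.

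*Proof of necessity.* Let $W$ serve the routing. Condition (C0) is clear. Let $\theta(e)$ be the first time $W$ crosses the arc $e$, and let $\tau(e)$ be the first time it crosses $e$ or its reverse. By Lemma 2.3, a segment with at least two arcs satisfies
$$D([e,f])\le\text{the number of crossings of } f \text{ after time }\theta(e).\tag{3.2}$$

If the depot is an end of $A$, take $t=1$ and a sweep without arcs for which $b_1$ is low. Otherwise let $\sigma_1$ start in the direction of the first move of $W$. The sweep $\sigma_j$ runs over its old arcs. It then takes the next arc $g$ as long as $g$ is not low and at least one of the following holds:

(i) $\tau(g)<\tau(a_j)$;

(ii) $y_{j-1}(g)\ge y_{j-1}(e)$ for some arc $e$ already on $\sigma_j$.

If the sweep stops at a low arc, put $t=j$. Otherwise the failure of (ii) gives (C1), and the failure of (i) gives $\tau(a_j)<\tau(b_j)=\tau(a_{j+1})$. The next sweep then takes the reverse of $a_j$ by rule (i). Hence we obtain a spiral.

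Call $e\in\sigma_j$ a *record* if $y_j$ is smaller on $e$ than on all earlier arcs of $\sigma_j$. We claim that
$$W\text{ crosses an outbound record } e \text{ of }\sigma_j\text{ at least } z(e)-y_j(e)\text{ times before }\tau(a_j).\tag{3.3}$$
Let $\sigma_i$ be the sweep in which $e$ is new. The inequality in (ii) persists in later sweeps of the same lane, so a record cannot have been admitted by (ii). Therefore
$$\tau(e)<\tau(a_i)<\tau(a_{i+1})<\dots<\tau(a_j).$$
Before $\tau(a_j)$, the tour moves on the path obtained by deleting the edge of $a_j$. On this path the depot and $a_i,a_{i+2},\dots,a_{j-2}$ lie behind $e$, while $a_{i+1},a_{i+3},\dots,a_{j-1}$ lie beyond it. So $W$ crosses $e$ at least $1+(j-i)/2=z(e)-y_j(e)$ times, as claimed.

For outbound records, (C2) follows from (3.2) and (3.3). For inbound arcs it follows from (3.1) and $D(a_j)\le h+z(a_j)$. Any other arc is preceded by a record whose value of $y_j$ is no larger, and it inherits (C2) from that record.

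We turn to (C3). If $h_+=h_-=0$, the tour cannot leave $A$. Otherwise consider a lane with $h\ge1$, and a block that this lane enters by the arc $a$ and leaves by the arc $b$. We show that if $\theta(b)\le\theta(a)$, then the block has an open candidate in this lane.

For a candidate that traverses the whole block, this is (3.2). The remaining case is that the block is $A$, the lane is that of $\sigma_t$, and $e=b(\sigma'')$ lies in $A$. Then $e$ is the first arc of $\sigma_t$ with $y_t=0$. It is a record, and it is outbound by (3.1). Let $T$ be the time of crossing number $z(e)+1$ of $e$.

- If $T<\theta(a)$, then $\sigma''$ is open by (3.2).
- If $T>\theta(a)$, then $T>\theta(b)$. By (3.3), every occurrence of $\hat\sigma_t$ uses $e$ at time $T$ or later. It therefore misses the first of the $h$ crossings of $b$, and $\sigma_t$ is open.

Apply this fact in each lane with $h\ge1$, taking for $a$ the low arc with the largest $\theta$. Apply it once more, taking for $b$ the first low arc crossed by $W$, which leaves $A$. This proves (C3). ∎

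Most of the inequalities in a certificate are redundant. Let $\eta_j$ be the minimum of $y_j$ on the outbound arcs of $\sigma_j$, and let $c_j$ be the first of these arcs that attains it. Let $\mu_j$ be the minimum of $z$ on the new arcs of $\sigma_j$. Empty minima, as well as $\eta_0$ and $\eta_{-1}$, are infinite. Then
$$\eta_j=\min\{\eta_{j-2},\mu_j\}-1.\tag{3.4}$$
The arc $c_j$ equals $c_{j-2}$ if $\eta_{j-2}\le\mu_j$. Otherwise it is the first new arc that attains $\mu_j$.

**Lemma 3.5.** *Condition (C1) is equivalent to $z(b_j)\le\min\{\eta_{j-1},\eta_j\}$ for all $j<t$. Given (C0) and (C1), condition (C2) is equivalent to the following two conditions.*

- **(C2a)** *$D([a_j,e])\le x(e)-1$ for every new arc $e$ of $\sigma_j$.*
- **(C2b)** *$D([a_j,c_{j-2}])\le x(a_j)-1$ whenever $\eta_{j-2}=z(a_j)$.*

*Also, given (C1), the arc $b(\sigma'')$ is $c_t$ if $\eta_t=0$, and is $b_t$ otherwise.*

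*Proof.* The inbound arcs of $\sigma_j$ are the reverses of the outbound arcs of $\sigma_{j-1}$, and $y_j$ on the former equals $y_{j-1}$ on the latter. This gives the first statement.

For new arcs, (C2) is (C2a). For an old arc $e$ we have $D([a_j,e])\le h+z(a_j)$. By (3.1), condition (C2) can thus fail only if $e$ is outbound and $y_{j-1}(e)=y_{j-2}(e)=z(a_j)$. If there are such arcs, the first is $c_{j-2}$, and its inequality implies the others. The last statement also follows from (3.1). ∎

**Lemma 3.6.** *Take a certificate with the fewest sweeps for a given routing and profile. If $D(\hat\sigma_i)\le C$ for an integer $C\ge1$, then $t\le i+2C$.*

*Proof.* Suppose that $t>i+2C$. By (C1), $z(b_{j+2})\le z(b_j)-1$ whenever $j+2<t$. Since $z(b_{i+2C})\ge1$, we get $z(b_{i+2})\ge C$.

Replace $\sigma_i,\sigma_{i+1},\sigma_{i+2}$ by one sweep from the start of $\sigma_i$ to the end of $\sigma_{i+2}$. This sweep is contained in $\sigma_{i+2}$, so the values of $y$ after it are at least $y_{i+2}$. Hence it satisfies (C1). It satisfies (C2) on the arcs of $\sigma_i$ as before. On each of its further arcs $e$,
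$$D([a_i,e])\le C\le z(b_{i+2})\le y_{i+2}(e).$$
For the later sweeps the values of $y$ can only grow. The sweeps $\sigma_t$ and $\sigma'$ are unchanged, and $\sigma''$ can only become longer, so (C3) persists. We have found a certificate with fewer sweeps, a contradiction. ∎

We now let the routing vary.

**Definition 3.7.** Each object has two *terminals*, its origin and its destination. Form a circular list of *items* as follows: for each vertex in clockwise order, list its terminals in a fixed order, and then the edge to the next vertex. Place the items at equally spaced points of a circle. The *trace* of a route is the closed interval between its two terminals that contains its edges. Two objects form a *covering pair* if their traces cover the circle.

To *reverse* an object is to move it to the other lane. Since all terminals are distinct points, reversing both objects of a covering pair strictly reduces the total length of the traces.

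Removing covering pairs is a standard device in ring loading (Schrijver, Seymour, and Winkler (1998), Wilfong and Winkler (1998)). Here a pair within one lane cannot be reversed on its own, since the other lane may have no free seat. We reverse $k$ pairs together, transfer one lap between the lanes, and choose the pairs so that the certificate survives.

**Theorem 3.8.** *There are an optimal tour, a routing that it serves, and sets of objects $X_0,X_1$ with the following properties.*

1. *No two objects outside $X_0\cup X_1$ form a covering pair.*
2. *$X_1$ has fewer than $14k$ objects in each lane.*
3. *Either $X_0$ is empty, or there is an arc $e_0$ used by no route such that $X_0$ consists of all objects whose reversal would make them use $e_0$.*

*Proof.* Among the optimal tours and the routings they serve, minimize the total length of the traces. If the tour misses some arc, call one such arc $e_0$ and define $X_0$ by property 3. Otherwise let $X_0$ be empty.

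There is no covering pair in opposite lanes. Indeed, after both objects are reversed, each new route is contained in the old route of the other object. No $\rho(Q)$ increases, so the same tour serves a routing with shorter traces.

We show that neither lane has $7k$ disjoint covering pairs outside $X_0$. The theorem then follows by taking for $X_1$ the objects of a maximal family of such pairs in each lane.

Suppose that lane $+$, say, has $7k$ such pairs. Each pair uses every arc of the lane, so $h_+\ge7$. Fix a certificate. We reverse $k$ of the pairs, lower $h_+$ by one, and raise $h_-$ by one. The function $z$, the spiral, and the length remain unchanged. By Theorem 3.4, we reach a contradiction if the spiral is still a certificate. Condition (C1) is unaffected.

In lane $-$, the two new routes of a pair share no edge. Hence every $D(Q)$ rises by at most one, and all inequalities for this lane persist. If $h_-$ was $0$, we also need an open candidate. In that case $e_0$ exists and is a low arc of lane $-$. It is still used by no route, since no object of $X_0$ was reversed. The candidate $\sigma$ with $a(\sigma)=e_0$ is therefore open.

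In lane $+$, every arc loses at least $k$ routes, so (C0) persists. We must also preserve (C2a), (C2b), and the openness of one candidate, which we choose in $A$ if possible. Each of these requirements has the form
$$\rho(Q)\le k\,(x(e)-1)\quad\text{for a specified arc } e\in Q.\tag{3.5}$$
The segments of (C2a) in this lane form a chain under inclusion. So do those of (C2b), because $c_j$ never precedes $c_{j-2}$. With the segment of the candidate, there are three chains.

Call one of the $7k$ pairs *bad* for $Q$ if neither of its routes contains $Q$. It is then bad for every larger segment. In each chain take the largest segment with fewer than $2k$ bad pairs, if there is one, and set its bad pairs aside. At least $k$ pairs remain. Reverse $k$ of them.

If $Q$ had fewer than $2k$ bad pairs, then no reversed pair was bad for $Q$. Thus $\rho(Q)$ falls by at least $k$, and (3.5) persists. Otherwise at least $k$ pairs that are bad for $Q$ stay in the lane. Each has a route that uses $e$ and does not contain $Q$. The new values therefore satisfy $\rho(Q)\le\rho(e)-k\le k(x(e)-1)$. ∎

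We call the objects of $X_0\cup X_1$ *prescribed* and the others *free*. All objects of $X_0$ use the same lane, so some lane has fewer than $14k$ prescribed objects.

A *gap* is the midpoint between two consecutive items. Let $o$ be the gap just after the edge $\{N-1,0\}$. A second gap $o^*$ cuts the items into a list $R$, running clockwise from $o$ to $o^*$, and a list $L$, running clockwise from $o^*$ to $o$. A *merge* is a linear order $\prec$ of all items that extends the orders of both lists.

**Lemma 3.9.** *There are a gap $o^*$ and a merge that determine the free routes as follows. If both terminals lie in one list, the trace contains neither $o$ nor $o^*$. If the terminals are $u\in L$ and $v\in R$, the trace contains $o$ when $v\prec u$, and it contains $o^*$ when $u\prec v$.*

*Proof.* Among the free traces through $o$, those reaching farthest in the two directions do not cover the circle. So some gap $o^*\ne o$ lies in no free trace through $o$. This gives the first rule.

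The second rule imposes relations $v\prec u$ for traces through $o$, and $u'\prec v'$ for traces through $o^*$. Suppose that these relations and the two list orders contain a cycle. On the cycle take a relation $v\prec u$ of the first kind with $u$ earliest in $L$. Let $u'\prec v'$ be the relation of the second kind that precedes it on the cycle. Then $v'$ precedes $v$ in $R$, and $u$ precedes $u'$ in $L$. The two traces cover the circle, a contradiction. Hence the relations extend to a merge. ∎

## 4. The algorithm for the circular track case

Fix the prescribed objects and their lanes, the gap $o^*$, and $h_+,h_-$. We search simultaneously for a merge, a function $z$, and a certificate. An optimal tour has at most $nN$ loaded moves, and each of its empty stretches is a simple path. All values in its profile are therefore at most $M=(nN+1)N$.

We describe the search as a procedure that makes guesses, pays costs, and rejects when a test fails. Apart from its input, it stores a constant number of polynomially bounded integers. This constant does not depend on $k$. Its states thus form a directed graph of polynomial size, and a cheapest accepting run is found by a shortest path computation. The procedure uses two devices.

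*Heads.* Each of $R$ and $L$ has a *front* head at its beginning and a *back* head at its end. The two heads that start at $o$ are the *depot heads*. A step moves one head over an adjacent unread item of its list, and every item is read exactly once.

A run defines a merge: first come the items read by front heads, in the order of reading, and then the items read by back heads, in the opposite order. When a front head reads a terminal, the other terminal of that object precedes it exactly if a front head has already read that other terminal. The case of a back head is symmetric. So whenever a terminal is read, the head positions determine the route of its object, through Lemma 3.9 if the object is free.

*Markers.* A constant number of gaps, including the head positions, carry markers. Unroll the circle, and take the copies of each marker shifted by at most two turns. For every two such copies and each lane, we store the number of lifted traces in that lane that contain both.

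The initial values are guessed. They are verified at the end against separate counters, to which each object adds its contribution when its origin is read. When a head passes a terminal, only the contribution of that terminal's object changes, and its route is known. A marker can be moved to the position of a head by copying values.

An edge is *marked* if a marker is next to it. A trace contains an edge exactly if it contains an adjacent gap. Hence $D(Q)$ is available whenever the first and last edges of $Q$ are marked.

The procedure follows the *early* sweeps of a spiral with the depot heads, and guesses the remaining *late* sweeps in advance.

**ALGORITHM SCAN.**

*Step 1.* Guess the following data.

- The ends of $A$.
- At most 30 late sweeps. For each, guess its interval of new arcs, the values $z(a_j)$, $z(b_j)$, $\mu_j$, and the first new arc that attains $\mu_j$. Mark this arc and $a_j$.
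- The two edges just outside the last early sweep, if there is one, and their values of $z$.
- One candidate $\sigma$ in each lane with $h\ge1$. Mark $a(\sigma)$ and $b(\sigma)$.

*Step 2.* Generate any number of early sweeps, subject to Definition 3.2. Before the first, move the clockwise depot head over the terminals at the depot.

At the start of $\sigma_j$, one depot head is next to $a_j$. Test (C2b). Advance the other depot head over the new edges of $\sigma_j$ until it is next to $b_j$. While doing so, compute $\eta_j$ by (3.4) and keep a marker at $c_j$. If $j<t$, test (C1) by Lemma 3.5.

A value $z(a_j)$ or $z(b_j)$ that was not guessed in Step 1 is guessed when needed and stored until its edge is read. Only the last two pairs $(\eta_j,c_j)$ are retained. The heads that start at $o^*$ may move at any time.

*Step 3.* Read the remaining items with any heads.

*Step 4.* Check that the late sweeps complete the spiral. Continue (3.4) through them, and test (C1) and (C2b). Check that the guessed candidates are candidates and satisfy (C3), using Lemma 3.5 to identify $\sigma''$. Verify the initial values for the markers.

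*Rule for edges.* Whenever a head reads an edge, choose its value $z\in\{0,\dots,M\}$ and pay its length times $2z+h_++h_-$. Test (C0) for both arcs. Test (C2a) if the edge is new in a late sweep or in the current early sweep. Check all stored guesses that concern the edge. In particular, $z$ must be positive inside $A$ and inside the blocks of the guessed candidates, and zero on the edges that bound them. If $h_+=h_-=0$, it must be zero outside $A$.

**Lemma 4.1.** *Every accepting run yields a feasible tour whose length is the cost of the run. For the data supplied by Theorem 3.8 and Lemma 3.9, some accepting run has optimal cost.*

*Proof.* An accepting run defines a routing, a profile, and a spiral. By Lemma 3.5 its tests show that the spiral is a certificate, and Theorem 3.4 gives the tour.

For the second statement, take the optimal solution of Theorem 3.8, the merge of Lemma 3.9, and a certificate with the fewest sweeps. Consider the items strictly between the first and last edges of $\hat\sigma_j$. Let $R_j$ be those on the clockwise side of $o$, and let $L_j$ be the others. Declare $\sigma_j$ early if
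$$R_j\subseteq R,\qquad L_j\subseteq L,\qquad\text{and every item of } R_j \text{ precedes every item of } L_j \text{ in the merge.}$$
These sets grow with $j$, so the early sweeps come first.

Suppose that a free route contains $\hat\sigma_j$. Its trace contains $o$, so its terminals are $u\in L$ and $v\in R$ with $v\prec u$. Then $R_j$ lies before $v$ in $R$, and $L_j$ lies after $u$ in $L$. Hence $\sigma_j$ is early.

Consequently, if $\sigma_j$ is late, only prescribed routes contain $\hat\sigma_j$. If there are at least two late sweeps, one of the first two lies in a lane with fewer than $14k$ prescribed objects. It has $D(\hat\sigma_j)\le14$. By Lemma 3.6 there are at most 30 late sweeps.

Finally, cut the merge into an initial part that contains all early sets $R_j$ and a final part that contains all early sets $L_j$. Read the initial part in order with the front heads, and the final part in reverse order with the back heads. These two sequences of steps may be interleaved arbitrarily. The depot heads can therefore advance as Step 2 requires, and the run with the correct guesses accepts. ∎

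**THE SWAPPING ALGORITHM FOR THE CIRCULAR TRACK CASE.**

*Step 1.* Enumerate a shift for each repeated type. Keep the destinations that it defines, and discard the objects that are already in place.

*Step 2.* Enumerate the arc $e_0$ or its absence, the set $X_1$ with its lanes, the gap $o^*$, and $h_+,h_-\in\{0,\dots,M\}$.

*Step 3.* For each choice, compute a cheapest accepting run of SCAN. Keep the best run overall.

*Step 4.* Build the tour as in Theorem 3.4, and load the vehicle as in Lemma 2.3.

**Theorem 4.2.** *The swapping problem with drops, capacity $k$, and $q$ repeated types can be solved exactly in $(n+N)^{O(k+q)}$ steps on a circle. On a line it can be solved in $(n+N)^{O(1)}$ steps, for arbitrary $k$ and $q$.*

*Proof.* For the circle, optimality follows from Lemmas 2.3, 2.4, and 4.1. Steps 1 and 2 make at most $(3n)^q(2n+1)^{28k}(n+N)^{O(1)}$ choices. Each shortest path computation, and Step 4, takes $(n+N)^{O(1)}$ steps.

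For the line, match every type from left to right. All routes are then known, and we regard all objects as prescribed. Require $h_+=h_-=0$, and $z=0$ on the forbidden edge. Place $o^*$ next to that edge. For the merge in which all of $R$ precedes $L$, every sweep is early. The proof of Lemma 4.1 then shows that one application of SCAN finds the optimum. ∎

On a line one may also apply the faster algorithm of Guan and Zhu (1998), once Lemmas 2.3 and 2.4 have fixed the destinations.

## 5. The hard cases on a circular track

Both reductions use *fillers*. A filler on an arc is an object of a type of its own that must go from the tail of the arc to its head.

**Theorem 5.1.** *The problem with drops on a circle is strongly NP-hard when $k$ is part of the input, even with one unit of each type.*

*Proof.* Consider a $g\times g$ grid, $g\ge2$, in which some edges are labeled "equal" and some "different." It is NP-complete to decide whether the vertices can be colored by residues modulo 3 in accordance with the labels. Indeed, 3-colorability is NP-complete for planar graphs of maximum degree four (Garey, Johnson, and Stockmeyer (1976)). Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint paths (Valiant (1981)). Label one edge of each path "different" and its other edges "equal."

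Number the grid vertex $(\alpha,\beta)$, $0\le\alpha,\beta<g$, by $\alpha g+\beta(g+1)$. These numbers are distinct and lie between $0$ and $r=(g-1)(2g+1)$. The numbers of adjacent vertices differ by $g$ or $g+1$.

Put $B=2r$. We may assume that vertex $0$ has color $0$. Every coloring can then be represented by $w_1,\dots,w_{2r}\in\{0,1,2\}$ with sum $B$, where vertex $l$ has color $w_1+\dots+w_l$. The last $r$ variables serve only to adjust the sum.

The track contains consecutive *sections* $s=2,\dots,4r+2g$. For $i=1,\dots,2r$, create two *main* objects whose clockwise routes consist of the sections $2i,\dots,2i+2g$. Let $w_i$ be the number of these two objects that go counterclockwise. Let $Z_s$ be the sum of $w_i$ over all $i$ with $2i\le s\le2i+2g$.

A grid edge between the numbers $l-g-1$ and $l$ has color difference $Z_{2l}$. One between $l-g$ and $l$ has color difference $Z_{2l+1}$. Each label is thus a condition on its own $Z_s$. Let $f_s(Z)=1$ if the value $Z$ violates a condition for section $s$, and $f_s(Z)=0$ otherwise.

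Section $s$ consists of $B$ *short* edges $(s,\lambda)$, $\lambda=1,\dots,B$. The edge $(s,\lambda)$ has length $U+f_s(\lambda-1)-f_s(\lambda)$, where $U$ exceeds the total number of short edges by one. Let $\Sigma$ be the total length of the short edges. Close the circle with three *long* edges of length $\Lambda=6\Sigma+1$.

Put $k=4B+1$. Each long edge receives $2k$ clockwise and $2k-B$ counterclockwise fillers. The *direct* route of a filler is its own arc, and that of a main object is the clockwise one. Add clockwise fillers on $(s,\lambda)$ until exactly $2k+\lambda$ direct routes use it. Set
$$G=U(2g+1)B+\sum_s f_s(0).$$
We claim that a valid coloring exists if and only if there is a feasible tour of length at most $12\Lambda+6\Sigma-2G$.

Call an object *diverted* if it does not take its direct route. Call $(s,\lambda)$ *saved* if at least $\lambda$ of the objects whose direct routes use it are diverted. If exactly $B$ main objects and no fillers of short edges are diverted, the saved edges have total length
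$$\sum_s\bigl(UZ_s+f_s(0)-f_s(Z_s)\bigr)=G-\sum_s f_s(Z_s).\tag{5.1}$$

Given a coloring, divert the corresponding main objects. Make two laps in each lane, and one extra round trip over every unsaved short edge. Every arc has enough seats. A segment with two or more arcs lies in at most $2B\le k$ routes, and if it lies in any, it occurs in the two laps. By Lemma 2.3 the tour is feasible. By (5.1) it has the required length.

Conversely, a tour within the bound makes at most 12 long moves, which offer $12k$ seats. The direct routes need $12k-3B$ of them. Diverting a filler of a long edge adds one to this number, and diverting any other object adds three. So at most $3B$ objects are diverted, and at most $B$ of these are of the second kind.

Every long arc then carries at least $2k-4B>k$ objects, and is therefore crossed exactly twice. It follows that every edge is crossed equally often in its two directions. A short edge is crossed at least twice in each direction, and at least three times unless it is saved. Hence the saved edges have total length at least $G$. By the choice of $U$, there are at least $(2g+1)B$ of them.

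An edge $(s,\lambda)$ is saved only if $\lambda\le Z_s$ or one of its fillers is diverted. A diverted main object thus accounts for at most $2g+1$ saved edges, and a diverted filler of a short edge for at most one. So exactly $B$ main objects and no such fillers are diverted. Now (5.1) gives $f_s(Z_s)=0$ for all $s$, and the coloring is valid. All numbers in the construction are polynomially bounded. ∎

**Theorem 5.2.** *For every fixed $k\ge2$, the problem with drops on a circle is strongly NP-hard, even with at most two units of each type.*

*Proof.* We are given three sets $\mathcal A,\mathcal B,\mathcal C$ of $r$ positive integers each, all $3r$ numbers distinct, with $\sum\mathcal A+\sum\mathcal B=\sum\mathcal C$. It is strongly NP-complete to decide whether they can be partitioned into triples $(a,b,c)\in\mathcal A\times\mathcal B\times\mathcal C$ with $a+b=c$ (Hulett, Will, and Woeginger (2008)).

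Let $K$ exceed the largest number by one, and put $\varepsilon=1/(r+1)$. The circle has $6K$ vertices. The edge $\{0,1\}$ has length $1+\varepsilon$, and all other edges have length $1$.

Let $m$ be the number of triples with $a+b=c$. For each of them create a type with objects at $0$ and $K+c$, and requirements at $a$ and $4K+b$. Let $J$ be the set of edges in $[0,a]\cup[K+c,4K+b]$. It has $3K$ edges and includes $\{0,1\}$.

The type can be routed *forward*, clockwise over $J$, with total length $3K+\varepsilon$. It can also be routed *backward*, counterclockwise over the complement of $J$, with total length $3K$. Its net clockwise flow is always the indicator of $J$ plus an integer constant. Hence any other routing of the type has length at least $3K+2$.

For an edge $e=\{v,v+1\}$, $0\le v<6K$, let $m(e)$ count the triples with $e\in J$. Put
$$P(e)=r-|\{a\in\mathcal A:a\le v\}|+|\{c\in\mathcal C:K+c\le v\}|-|\{b\in\mathcal B:4K+b\le v\}|,$$
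$$P'(e)=m-m(e)-r+P(e).$$
These are the clockwise and counterclockwise loads when the forward triples form a partition and all other triples go backward. Whether or not a partition exists, the sum of $P$ weighted by the edge lengths is $r(3K+\varepsilon)$. The weighted sum of $P+P'$ is therefore $3Km+r\varepsilon$.

Let $H=m+r+1$. Put $kH-P(e)$ clockwise and $kH-P'(e)$ counterclockwise fillers on $e$. Both numbers are at least $k$. We ask for a tour of length at most $2H(6K+\varepsilon)$.

Given a partition, route its triples forward, the other triples backward, and every filler on its own arc. Then $D=H$ on each arc, and $D\le H-1$ on each longer segment. By Lemma 2.3, a tour of $H$ laps in each lane is feasible.

Conversely, take a feasible tour within the bound. Its length times $k$ is the total length of the routes plus the total distance traveled by empty seats. The bound times $k$ is the total length of the fillers' own arcs plus $3Km+r\varepsilon$. Since $r\varepsilon<1$, every filler takes its own arc, every triple goes forward or backward, and no seat is ever empty. Moreover, at most $r$ triples go forward.

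As no seat is empty, the load of the forward triples on each edge $e$ is congruent to $P(e)$ modulo $k$. Compare the two edges at a vertex $a$, $K+c$, or $4K+b$. The number of forward triples that contain the corresponding integer is congruent to $1$ modulo $k$, and is therefore positive. Thus at most $r$ triples cover all $3r$ integers, and they form a partition. Multiplying all lengths by $r+1$ makes them polynomially bounded integers. ∎
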